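\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\V}{{\mathcal V}}
\newcommand{\R}{{\mathcal R}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\Z}{{\mathcal Z}}
\newcommand{\J}{{\mathcal J}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\ve}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Cooperative Monitoring of Unmodeled Fluctuating Environments:\\
The Optimal Price of Anarchy Is the Exact Limit of Fast Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether anything is lost when a cooperative monitoring
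problem is solved by designing a game. We consider $n$ sensors with at most
$q$ actions each, and an objective that sums a function of finitely valued
local readings over the monitored area. Readings are seen only for executed
actions, and no model relates them across actions. The environment may change
in every round but does not react to the sensors. Let $\rho$ be the best price
of anarchy that local utility design can achieve. We prove that $\rho$ is also
the exact worst-case limit of all fast learning algorithms. A distributed
payoff-based algorithm that respects motion constraints collects the fraction
$\rho$ of the reward of the best fixed joint action in $O(q\ln q/\delta^3)$
rounds, up to an additive error $\delta$ per sensor and per polygon in view.
Conversely, for any larger fraction there are environments, independent and
identically distributed in time, in which every centralized algorithm needs
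$\Omega(q^2)$ rounds. For every sufficiently large fixed $q$, algorithms that
communicate once per round between overlapping sensors need
$\Omega(\ln n/\ln\ln n)$ rounds. Both lower bounds allow unlimited memory and
computation, and neither monotonicity nor submodularity is assumed. For
coverage with two sensors per polygon the limit is $2/3$, whereas $3/4$ is
attainable if unexecuted actions are also observed.
\end{abstract}

\section{Introduction}
\label{sec:1}

A network of Pan-Tilt-Zoom (PTZ) cameras watches a wide area well only if the
cameras settle who looks where. Hatanaka, Wasa and Fujita \cite{HWF} posed
this task as the maximization of a sum of rewards over polygons. Three
features of their formulation matter here: (i) images are large, so decisions
should be made locally, (ii) the value that a camera extracts from a polygon
depends on the camera, its setting and the environment in a way that is not
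modeled, and (iii) a camera learns the value of a setting only by executing
it.

Their solution follows the two stages of game theoretic cooperative control
\cite{MAS,GMW}. Each camera is given a local utility, and then runs a learning
rule driven by that utility. In a static environment the joint action
converges in probability to a global maximizer, but no bound on the time is
given. This leaves two questions. How much of the optimum can be secured in a
time that does not grow with the network, when the environment keeps
fluctuating? And could one do better by not passing through a game at all?

There is reason to expect that one could. Suppose that each polygon can be
seen by two cameras and yields a unit reward when at least one of them detects
it. The best local utility design guarantees $2/3$ of the optimum at
equilibrium \cite{Gairing}, while rounding a linear program guarantees $3/4$
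\cite{AS}. Moreover, a general algorithm may estimate the environment, adapt
its utilities, exchange beliefs and coordinate its experiments, and it need
not approach any equilibrium.

This paper shows that, under (ii) and (iii), none of this improves the
worst-case guarantee of a fast algorithm. For any local reward function, a
guarantee can be learned quickly if and only if some utility design provides
it at equilibrium. Here ``quickly'' may mean either of two things: in $o(q^2)$
rounds by a centralized algorithm, where $q$ is the number of actions per
camera, or in a number of rounds independent of the network size by a
distributed algorithm, with arbitrary dependence on $q$. Whenever the
guarantee can be learned in either sense, a payoff-based algorithm learns it
to any fixed accuracy in $O(q\ln q)$ rounds.

The lower bounds are the main contribution. If no utility design provides a
guarantee, duality yields a distribution of readings that is unchanged when
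any single camera switches to its better action. Such a distribution defeats
every utility function. We show that it also defeats every way of using the
data, because the better actions can be hidden so that they leave a trace only
when two overlapping cameras try them simultaneously.

These are worst-case statements. They use environments that are random from
round to round, and they apply to the model-free formulation in (ii). We do
not claim them for a particular optical model or camera layout, and they do
not conflict with the asymptotic results of \cite{HWF} for static
environments.

\subsection*{Related Works and Contributions}

Learning rules that select potential maximizers, such as the one in
\cite{HWF}, aim at the exact optimum. The finite-time bounds of \cite{MOK} for
log-linear learning in general potential games are exponential in the number
of players.

Smoothness arguments bound the price of anarchy and extend to no-regret play
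\cite{BHLR,R15}, and their relation to duality is studied in \cite{NR}.
Gairing \cite{Gairing} found optimal utilities for covering games. The papers
\cite{PCM,CPM,PCFM} compute optimal utilities and tolls by linear programming,
and \cite{SB} treats arbitrary information networks. Our inequality
(\ref{eqn:cert}) is the generalized smoothness condition of \cite{CPM}, written
for heterogeneous readings, and Lemmas \ref{lem:alt} and \ref{lem:poa} follow
that line of work. The optimality proved in those papers is optimality among
utility designs. Comparisons with other algorithms have rested on
computational hardness, as in \cite{BFF}, and the example above shows that the
two thresholds can differ. Roughgarden \cite{R14} derives bad equilibria from
lower bounds for algorithms. The implication proved here runs in the opposite
direction.

Bandit algorithms with approximation guarantees are available for distributed
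camera coverage \cite{XT} and for sums of maxima \cite{PRVC}. The ratio
$1-(1-1/d)^d$ of \cite{PRVC} concerns $d$ choices from one common set, whereas
each of our sensors has its own action set.

Our lower bounds borrow from three sources. Correlated arms whose proper
subsets carry no information appear in \cite{SJR}. Planted solutions that are
locally invisible appear in \cite{KZ,KMS}. Yoshida \cite{Yoshida} turns
integrality gaps into lower bounds for constant-time algorithms on static
instances. To our knowledge, it has not been shown before that the optimal
price of anarchy bounds the performance of arbitrary learning algorithms.

In summary, this paper provides
\begin{itemize}
\item two information-theoretic lower bounds, one centralized and one
distributed, for every guarantee that utility design cannot provide,
\item a payoff-based algorithm that attains every other guarantee under motion
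constraints, in a time independent of the network size, and
\item the resulting exact limit for the maximum objective of \cite{HWF},
together with an example in which removing restriction (iii) raises the limit.
\end{itemize}

\section{Sensor Networks and Environment}
\label{sec:2}

\subsection{Sensors and Environment}

Sensors $\V=\{v_1,\dots,v_n\}$ monitor polygons $\R=\{r_1,\dots,r_m\}$. Sensor
$v_i$ has a set $\A_i$ of at most $q$ actions, where $q\ge2$. For a PTZ camera
an action is a triple of pan angle, tilt angle and focal length. We write
$\A=\prod_i\A_i$ and denote the joint action at round $k=1,2,\dots$ by $a(k)$.
After action $a_i$, the next action must lie in a set $\C_i(a_i)\subseteq\A_i$.

\begin{assumption}\label{ass:move}
For every $i$, the relation $a_i'\in\C_i(a_i)$ is reflexive and symmetric, and
the graph that it defines on $\A_i$ is connected.
\end{assumption}

We say that moves are {\it free} if $\C_i(a_i)=\A_i$ for all $i$ and $a_i$.

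Each polygon $r_j$ has a list of $d\ge2$ distinct sensors
$v_{i(j,1)},\dots,v_{i(j,d)}$ that includes all sensors able to capture it.
These lists, the action sets and the constraints form a {\it network}. The
value that a sensor extracts from a polygon, denoted $W_{i,j}(a_i)$ in
\cite{HWF}, is called a {\it reading}. Readings lie in a finite set $\Z$, whose
element $0$ means that nothing is seen.

An {\it environment} specifies, for each round $k$, polygon $r_j$ and position
$s\in\{1,\dots,d\}$, a table $e^k_{j,s}:\A_{i(j,s)}\to\Z$. Under joint action
$a$, polygon $r_j$ produces the reading vector
\[
e^k_j(a)=\big(e^k_{j,s}(a_{i(j,s)})\big)_{s=1}^d\in\Z^d .
\]

\begin{assumption}\label{ass:env}
The environment is fixed in advance, or is random and independent of the
random choices of the sensors. In each round, each action of each sensor has a
nonzero reading on at most $L$ polygons.
\end{assumption}

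The tables are otherwise arbitrary, which expresses feature (ii). An
environment is {\it static} if its tables do not depend on $k$. It is
{\it stationary} if the collections of tables of different rounds are
independent and identically distributed.

\subsection{Measurements and Communication Structure}

In round $k$, sensor $v_i$ observes its readings $e^k_{j,s}(a_i(k))$, for all
$(j,s)$ with $i(j,s)=i$, and no other entry of any table. Two sensors are
neighbors in the communication graph $G$ if they appear in the list of a
common polygon.

A {\it centralized} algorithm chooses $a(k)$ from the past actions and readings
of all sensors. In a {\it distributed} algorithm, each sensor sends one message
to each neighbor at the end of each round, and it chooses its actions and
messages from what it has observed and received. Algorithms of both kinds know
the whole network and the objective, and may use a common random seed. There
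is no limit on memory, computation or message length.

\section{Global Objective and Utility Function}
\label{sec:3}

\subsection{Global Objective Function}

Fix a local reward $w$ and a local benchmark $f$. Both are functions from
$\Z^d$ to $[-1,1]$ that vanish at the zero vector. Define
\[
W^k(a)=\sum_{r_j\in\R}w(e^k_j(a)),\qquad
F^k(a)=\sum_{r_j\in\R}f(e^k_j(a)).
\]
The aim is to make the shortfall $F^k(b)-W^k(a(k))$ small on average, for every
fixed $b\in\A$. By Assumption \ref{ass:env}, we always have
\begin{equation}
F^k(b)-W^k(a)\le 2nL,
\label{eqn:trivial}
\end{equation}
so $nL$ is the natural unit of error.

The main case is $w\ge0$ and $f=\alpha w$, which asks for the fraction $\alpha$
of the best fixed joint action. The two rewards proposed in \cite{HWF} are,
after scaling,
\begin{equation}
w(z)=\max_s z_s\qquad\mbox{and}\qquad w(z)=h\Big(\sum_s z_s\Big),
\label{eqn:rewards}
\end{equation}
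where $\Z\subset[0,1]$ and $h$ is increasing and concave on $[0,\infty)$ with
$h(0)=0$. Minimizing a local cost $c$ with values in $[0,1]$ within a factor
$\alpha\ge1$ corresponds to $(w,f)=(-c/\alpha,-c)$.

\subsection{Utility Design and Price of Anarchy}

A {\it utility design} is a family of functions $u_s:\Z^d\to{\mathbb R}$,
$s=1,\dots,d$. It gives sensor $v_i$ the utility
\[
U_i^k(a)=\sum_{(j,s):\,i(j,s)=i}u_s(e^k_j(a)).
\]
A sensor can compute $U_i^k(a(k))$ once its neighbors have reported their
nonzero readings, and these are the messages used in \cite{HWF}. We write
$(y_s,z_{-s})$ for the vector $z$ with its $s$th entry replaced by $y_s$. The
marginal contribution utility of \cite{HWF} is then
$u_s(z)=w(z)-w(0,z_{-s})$.

\begin{definition}[Certificate]
A design $u$ is a {\it certificate} for $(w,f)$ if
\begin{equation}
\sum_{s=1}^d\big[u_s(y_s,z_{-s})-u_s(z)\big]\ \ge\ f(y)-w(z)
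\qquad\mbox{for all }y,z\in\Z^d .
\label{eqn:cert}
\end{equation}
\end{definition}

Summing (\ref{eqn:cert}) over the polygons, with $y=e^k_j(b)$ and
$z=e^k_j(a)$, gives
\begin{equation}
F^k(b)-W^k(a)\le\sum_{i=1}^n\big[U_i^k(b_i,a_{-i})-U_i^k(a)\big]
\qquad\mbox{for all }a,b\in\A .
\label{eqn:smooth}
\end{equation}

\begin{definition}[Balanced Law]
The law $\pi$ of a random pair $(y,z)\in\Z^d\times\Z^d$ is {\it balanced} if,
for every $s$, the vector $(y_s,z_{-s})$ has the same law as $z$.
\end{definition}

\begin{lemma}\label{lem:alt}
The pair $(w,f)$ has no certificate if and only if some balanced law $\pi$
satisfies $\E f(y)>\E w(z)$. In that case $\pi$ can be chosen with all entries
rational and positive.
\end{lemma}
\begin{IEEEproof}
By Farkas' lemma, the finite linear system (\ref{eqn:cert}) is infeasible if
and only if some convex combination $\pi$ of its inequalities has a left side
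that vanishes for every $u$ and a positive right side. The first condition
says that $\E u_s(y_s,z_{-s})=\E u_s(z)$ for all $s$ and $u_s$, which is
balance. The balanced laws form a polytope with rational vertices, so $\pi$
can be taken rational. The uniform law is balanced, and mixing it in with a
small rational weight makes all entries positive.
\end{IEEEproof}

In the next lemma, a Nash equilibrium is a pure equilibrium with respect to
all unilateral deviations.

\begin{lemma}\label{lem:poa}
The pair $(w,f)$ has a certificate if and only if there is a design under
which, in every network and static environment, every Nash equilibrium $a$
satisfies $W(a)\ge\max_bF(b)$.
\end{lemma}
\begin{IEEEproof}
A certificate has this property by (\ref{eqn:smooth}). Suppose that there is
none. Take $\pi$ from Lemma \ref{lem:alt}, with common denominator $D$. Use $d$
sensors with actions $\{1,2\}$. For each $(y,z)$, create $D\pi(y,z)$ polygons
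on which sensor $s$ reads $z_s$ under action $1$ and $y_s$ under action $2$. By
balance, no unilateral deviation from $a=(1,\dots,1)$ changes the utility of
the deviator, whatever the design. Thus $a$ is an equilibrium, and
$W(a)=D\,\E w(z)<D\,\E f(y)=F(2,\dots,2)$.
\end{IEEEproof}

For $w\ge0$, Lemma \ref{lem:poa} shows that the {\it optimal price of anarchy}
is the value of a finite linear program:
\begin{equation}
\rho(w)=\max\{\alpha\in[0,1]\ |\ (w,\alpha w)\mbox{ has a certificate}\}.
\label{eqn:rho}
\end{equation}
If $\Z=\{0,1\}$ and $w$ is symmetric, averaging a certificate over permutations
of the positions reduces (\ref{eqn:rho}) to the program of \cite{PCM}.

We always normalize a certificate by subtracting $u_s(0,z_{-s})$ from
$u_s(z)$. This preserves (\ref{eqn:cert}) and makes $u_s(z)=0$ when $z_s=0$.
Applying (\ref{eqn:cert}) to the vectors $z$ and $(0,z_{-s})$, in both orders,
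then gives $|u_s(z)|\le2$. Hence
\begin{equation}
|U_i^k(a)|\le 2L .
\label{eqn:bound}
\end{equation}

\section{Learning Algorithm and Its Optimality}
\label{sec:4}

We first present a payoff-based algorithm, {\it Randomly Shifted Tours (RST)},
which is stated as Algorithm \ref{alg:1}. It runs exponential weights
\cite{CL} over epochs, a standard way of absorbing travel time \cite{ADT}. A
camera cannot jump to a fresh random action in every round. It therefore tours
all of its actions and dwells on each for a time roughly proportional to its
weight. An independent random shift of each tour makes the actions of
different cameras independent in each round.

For an accuracy $\delta\in(0,1]$, set
\[
N=\Big\lceil\frac{20q}{\delta}\Big\rceil,\quad
M=\Big\lceil\frac{32\ln q}{\delta^2}\Big\rceil,\quad
\eta=\frac{1}{2L}\sqrt{\frac{2\ln q}{M}},\quad
T_\delta=M(N+q)\le\frac{750\,q\ln q}{\delta^3}.
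\]

\begin{algorithm}[t]
\caption{Randomly Shifted Tours (sensor $v_i$)}
\label{alg:1}
\begin{algorithmic}
\STATE {\bf Initialization:} Let $p_i$ be uniform on $\A_i$. By traversing a
spanning tree, fix a feasible cyclic walk of length at most $2q$ that visits
every action. Repeat Steps 1--4 for $M$ epochs.
\STATE {\bf Step 1:} Prolong one visit to each action $a_i$ by
$\lfloor(N-2q)p_i(a_i)\rfloor$ rounds. Prolong any visit further until the
cyclic walk has length $N$.
\STATE {\bf Step 2:} Choose one of its $N$ starting points uniformly,
independently of the other sensors. Spend $q$ rounds traveling to that point
and waiting there.
\STATE {\bf Step 3:} Follow the walk for $N$ rounds. In each round, exchange
nonzero readings with the neighbors and compute $U_i^k(a(k))$.
\STATE {\bf Step 4:} Let $\hat U_i(a_i)$ be the mean utility over the rounds of
Step 3 spent at $a_i$. Multiply each $p_i(a_i)$ by $\exp(\eta\hat U_i(a_i))$
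and normalize.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that $(w,f)$ has a certificate, and that the sensors run RST with the
corresponding utilities. Under Assumptions \ref{ass:move} and \ref{ass:env},
for every initial joint action and every $b\in\A$,
\[
\frac1{T_\delta}\sum_{k=1}^{T_\delta}\E\big[F^k(b)-W^k(a(k))\big]\le\delta nL .
\]
\end{theorem}

The time $T_\delta$ does not depend on $n$, $m$, $d$, $\Z$, $w$ or $f$. The
next theorem is our main result. It states that without a certificate no
algorithm is comparably fast.

\begin{theorem}\label{thm:lower}
Suppose that $(w,f)$ has no certificate. There are positive constants
$\delta_0,c_0,q_0,n_0$, depending only on $(w,f)$, with the following property.
In each of the two cases below there are a network of $n$ sensors, with $q$
actions each and free moves, and a family of stationary environments with
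$L=1$, indexed by $b\in\A$, such that for uniformly random $b$
\begin{equation}
\E\big[F^k(b)-W^k(a(k))\big]\ge\delta_0n .
\label{eqn:lower}
\end{equation}
\begin{itemize}
\item[(a)] For $n\ge d$ and $q\ge2$, inequality (\ref{eqn:lower}) holds for
every centralized algorithm and every round $k\le c_0q^2$.
\item[(b)] For $n\ge n_0$ and $q\ge q_0$, inequality (\ref{eqn:lower}) holds
for every distributed algorithm and every round $k\le\ln n/(10\ln\ln n)$.
\end{itemize}
\end{theorem}

Since (\ref{eqn:lower}) holds round by round, it also applies to algorithms
that explore at no cost and are judged only by their final action.

To combine the two theorems, let $T_{\rm cen}(n,q,\delta)$ be the least integer
with the following property, and $\infty$ if there is none. On every network
with $n$ sensors and at most $q$ actions each that satisfies Assumption
\ref{ass:move}, some centralized algorithm with some horizon
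$T\le T_{\rm cen}$ achieves
\[
\frac1T\sum_{k=1}^T\E\big[F^k(b)-W^k(a(k))\big]\le\delta n
\]
for all $b$ and all stationary environments with $L=1$. Define
$T_{\rm dis}(n,q,\delta)$ in the same way for distributed algorithms.

\begin{theorem}\label{thm:equiv}
For every pair $(w,f)$ the following statements are equivalent, where $n\ge d$,
$q\ge2$ and $\delta\in(0,1]$.
\begin{itemize}
\item[(a)] Some utility design ensures $W(a)\ge\max_bF(b)$ at every Nash
equilibrium $a$, in every network and static environment.
\item[(b)] $T_{\rm dis}(n,q,\delta)\le750\,q\ln q/\delta^3$ for all $n,q,\delta$.
\item[(c)] For all fixed $n$ and $\delta$, $T_{\rm cen}(n,q,\delta)=o(q^2)$ as
$q\to\infty$.
\item[(d)] For all fixed $q$ and $\delta$,
$T_{\rm dis}(n,q,\delta)=o(\ln n/\ln\ln n)$ as $n\to\infty$.
\end{itemize}
If $w\ge0$ and $f=\alpha w$ with $\alpha\in[0,1]$, they hold exactly when
$\alpha\le\rho(w)$.
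\end{theorem}

The exponent $2$ in Theorem \ref{thm:lower}(a) cannot be raised in general.
Take $d=2$, $L=1$, free moves and a stationary environment, and fix $n$ and the
accuracy. Then $O(q^2\ln q)$ rounds of uniformly random play estimate, for
every pair of sensors and every pair of their actions, the mean reward of the
polygons they share. A centralized algorithm can then choose a nearly optimal
joint action.

Although Theorem \ref{thm:lower} concerns an initial period, the limit becomes
permanent when the best joint action changes from time to time, as it does in
the experiment of \cite{HWF}.

\begin{corollary}\label{cor:change}
If $(w,f)$ has a certificate and RST is restarted every $T_\delta$ rounds, then
under Assumptions \ref{ass:move} and \ref{ass:env} the expected average
shortfall on any interval of $\tau$ rounds, against any $b$, is at most
$(\delta+4T_\delta/\tau)nL$. Suppose instead that $(w,f)$ has no certificate,
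that $\tau$ is at most the bound on $k$ in one of the cases of Theorem
\ref{thm:lower}, and that $b$ is redrawn independently every $\tau$ rounds.
Then, in that case, (\ref{eqn:lower}) holds with the current $b$ at every round
$k\ge1$.
\end{corollary}

\section{Performance Analysis}
\label{sec:5}

\subsection{Preliminary: Exponential Weights}

We use the following standard bound, rescaled to gains in $[-B,B]$.

\begin{lemma}[{\cite[Theorem 2.2]{CL}}]\label{lem:hedge}
Let $g^1,\dots,g^M$ be arbitrary functions from a set of at most $q$ elements
to $[-B,B]$. Let $p^1$ be uniform, and let $p^{\ell+1}$ be proportional to
$p^\ell\exp(\eta g^\ell)$ with $\eta=B^{-1}\sqrt{2\ln q/M}$. Then every element
$b$ satisfies
\[
\sum_{\ell=1}^M\big[g^\ell(b)-\langle p^\ell,g^\ell\rangle\big]
\le B\sqrt{2M\ln q}.
\]
\end{lemma}

\subsection{Auxiliary Results}
\label{sec:5.2}

In this subsection $(w,f)$ has no certificate. Fix a balanced law $\pi$ with
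positive entries from Lemma \ref{lem:alt}. Let $\nu$ be the law of $z$ under
$\pi$, and put
\[
\Delta=\E_\pi f(y)-\E_\nu w>0,\qquad n_d=\lfloor n/d\rfloor\ge n/(2d).
\]
All action sets are $[q]=\{1,\dots,q\}$. Each sensor $v_i$ has a {\it hidden
action} $b_i$, and $b$ is uniform on $[q]^n$. We say that polygon $r_j$ is
{\it driven by} a law on $\Z^d\times\Z^d$ in round $k$ if it draws a fresh
independent pair $(y,x)$ from that law and uses the tables
\begin{equation}
e^k_{j,s}(a_i)=
\begin{cases}
y_s,&\mbox{if }a_i=b_i,\\
x_s,&\mbox{otherwise,}
\end{cases}
\qquad i=i(j,s).
\label{eqn:tables}
\end{equation}
A sensor {\it hits} in a round if it plays its hidden action.

A polygon driven by $\pi$ produces a reading vector with law $\nu$ whenever at
most one of its sensors hits. This suffices for Theorem \ref{thm:lower}(a). It
does not suffice for part (b), where $q$ is fixed and the horizon grows. The
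other sensors then hit by chance with probability $1/q$ each, so a sensor might
detect its own hidden action by averaging. The next lemma removes this signal
exactly.

\begin{lemma}\label{lem:quiet}
For every sufficiently large $q$ there is a law $\pi_q$ of pairs $(y,x)$ with
\begin{equation}
\E_{\pi_q}f(y)-\E_{\pi_q}w(x)\ge\Delta-2d/q
\label{eqn:gapq}
\end{equation}
and the following property. Let $P(\zeta\,|\,a,b)$ be the probability that a
polygon driven by $\pi_q$ produces $\zeta\in\Z^d$, when its sensors have actions
$a\in[q]^d$ and hidden actions $b\in[q]^d$. Then for all $s$, $a$, $b_s$ and
$\zeta$,
\begin{equation}
\frac1{q^{d-1}}\sum_{b_{-s}\in[q]^{d-1}}P(\zeta\,|\,a,b)=\nu(\zeta).
\label{eqn:quiet}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:quiet}.
\end{IEEEproof}

We next need a network on which (\ref{eqn:quiet}) can be applied repeatedly.
Call a sensor $v_i$ {\it $R$-regular} if the polygons that contain a sensor
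within distance $R$ of $v_i$ in $G$ can be ordered as follows: each of them has
$d-1$ sensors that differ from $v_i$ and belong to no earlier polygon in the
order.

\begin{lemma}\label{lem:network}
Let $K$ and $R$ be positive integers, let $\ve\in(0,1)$, and suppose that
$n_d\ge2(Kd)^{2R+2}/\ve$. There is a network on $dn_d$ sensors, with polygons of
$K$ colors, in which each sensor belongs to exactly one polygon of each color
and all but at most $\ve dn_d$ sensors are $R$-regular.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:network}.
\end{IEEEproof}

On such a network we define the {\it colored environment} with index $b$. In
each round one color is drawn uniformly and independently. The polygons of
that color are {\it active} and are driven by $\pi_q$. All other tables are
zero. For each $b$, this environment is stationary and has $L=1$.

\begin{lemma}\label{lem:blind}
Run any distributed algorithm in the colored environment with uniformly random
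$b$. Let $v_i$ be $R$-regular and let $2k\le R$. Conditionally on the colors of
rounds $1,\dots,k-1$ being distinct, $v_i$ hits in round $k$ with probability
exactly $1/q$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:blind}.
\end{IEEEproof}

\subsection{Proof of Theorems}

\subsection*{Proof of Theorem \ref{thm:upper}}

By Assumption \ref{ass:env} we may condition on the environment. Consider one
epoch and condition also on all earlier epochs. Let $x_i(a_i)>0$ be the
fraction of the walk of $v_i$ spent at $a_i$. Step 1 gives
$x_i\ge(1-2q/N)p_i$ entrywise, and hence $\|x_i-p_i\|_1\le4q/N$.

Let $I$ be the set of the $N$ rounds of Step 3. Because the starting points are
uniform and independent, $a(k)$ has the product law $x_1\times\dots\times x_n$
for each $k\in I$. Therefore
\[
\E\hat U_i(b_i)
=\frac{1}{Nx_i(b_i)}\sum_{k\in I}\E\big[{\bf 1}\{a_i(k)=b_i\}\,U_i^k(a(k))\big]
=\frac1N\sum_{k\in I}\E U_i^k(b_i,a_{-i}(k)).
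\]
Also $\langle x_i,\hat U_i\rangle=N^{-1}\sum_{k\in I}U_i^k(a(k))$ by definition.
With (\ref{eqn:smooth}) and (\ref{eqn:bound}) we obtain
\[
\frac1N\sum_{k\in I}\E\big[F^k(b)-W^k(a(k))\big]
\le\sum_{i=1}^n\E\big[\hat U_i(b_i)-\langle p_i,\hat U_i\rangle\big]
+\frac{8q}{N}\,nL .
\]
Take the expectation over the earlier epochs and average over the $M$ epochs.
Lemma \ref{lem:hedge} with $B=2L$ holds along every sample path, so the first
term contributes at most $2nL\sqrt{2\ln q/M}$. The rounds of Step 2 form a
fraction at most $q/N$ of all rounds, and (\ref{eqn:trivial}) applies to them.
The average shortfall is thus at most
\[
nL\Big(2\sqrt{\frac{2\ln q}{M}}+\frac{10q}{N}\Big)\le\delta nL .
\]

\subsection*{Proof of Theorem \ref{thm:lower}}

We use the notation of Subsection \ref{sec:5.2} and set $\delta_0=\Delta/(4d)$.
In both parts, the $n-dn_d$ remaining sensors belong to no polygon.

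{\it Part (a).} Take $n_d$ polygons with disjoint lists, and let all of them be
driven by $\pi$ in every round. Fix a polygon $r_j$. Define a reference process
in which $r_j$ returns a fresh sample from $\nu$ in every round, regardless of
the actions, while the algorithm and the other polygons are unchanged.

Call a round a {\it double hit} if at least two sensors of $r_j$ hit. In the
true process, condition on $b$, the past and the current joint action. If the
round is not a double hit, the reading vector of $r_j$ is distributed as $z$ or
as $(y_s,z_{-s})$ for some $s$, and so has law $\nu$. Hence, for each $b$, every
history of actions and readings through round $k$ without a double hit has the
same probability in both processes. The total variation distance between the
laws of the two histories is therefore at most the probability that the
reference process has a double hit by round $k$.

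In the reference process the actions are independent of the hidden actions of
the sensors of $r_j$. Averaged over $b$, that probability is thus at most
$k\binom d2/q^2$. Since $|w|\le1$,
\[
\E w\big(e^k_j(a(k))\big)\le\E_\nu w+kd^2/q^2 .
\]
On the other hand, $\E f(e^k_j(b))=\E_\pi f(y)$. Put $c_0=\Delta/(2d^2)$. For
$k\le c_0q^2$, summing over the polygons gives a shortfall of at least
$n_d\Delta/2\ge\delta_0n$.

{\it Part (b).} Set
\[
\ve=\frac{\Delta}{16d},\qquad
T=\Big\lfloor\frac{\ln n}{10\ln\ln n}\Big\rfloor,\qquad
K=\lceil T^2/\ve\rceil,\qquad R=2T .
\]
Choose $q_0\ge1/\ve$ so that Lemma \ref{lem:quiet} applies for all $q\ge q_0$.
As $n\to\infty$,
\[
(2R+2)\ln(Kd)\le(4T+2)\big(2\ln\ln n+O(1)\big)\le(0.8+o(1))\ln n .
\]
Hence Lemma \ref{lem:network} applies for all $n\ge n_0$, where $n_0$ depends
only on $d$ and $\Delta$. Use its network with the colored environment.

Fix $k\le T$. Some color repeats before round $k$ with probability at most
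$T^2/K\le\ve$. By Lemmas \ref{lem:network} and \ref{lem:blind}, the number $H$
of the $dn_d$ sensors that hit in round $k$ satisfies
\[
\E H\le dn_d\,(1/q+\ve+\ve)\le3\ve dn_d .
\]
The $n_d$ active polygons have disjoint lists. An active polygon on which no
sensor hits produces its vector $x$, and inactive polygons contribute zero.
Thus
\[
\E W^k(a(k))\le n_d\,\E_{\pi_q}w(x)+2\,\E H,\qquad
\E F^k(b)=n_d\,\E_{\pi_q}f(y).
\]
By (\ref{eqn:gapq}), the shortfall is at least
$n_d(\Delta-8d\ve)=n_d\Delta/2\ge\delta_0n$.

\subsection*{Proof of Theorem \ref{thm:equiv} and Corollary \ref{cor:change}}

By Lemma \ref{lem:poa}, statement (a) is equivalent to the existence of a
certificate, which implies (b) by Theorem \ref{thm:upper}. Statement (b)
implies (c) and (d), because $T_{\rm cen}\le T_{\rm dis}$. Suppose that there is
no certificate, and take $\delta<\delta_0$. For any algorithm and any horizon in
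the range of Theorem \ref{thm:lower}, averaging (\ref{eqn:lower}) over the
rounds shows that some index $b$ has average shortfall at least $\delta_0n$.
Hence (c) and (d) both fail. The last claim follows from (\ref{eqn:rho}), since
for $w\ge0$ a certificate for one value of $\alpha$ serves all smaller values.

For the corollary, all but at most $2T_\delta$ rounds of an interval lie in
complete runs of RST contained in that interval. Apply Theorem \ref{thm:upper}
to those runs and (\ref{eqn:trivial}) to the other rounds. For the second
claim, everything before a redraw is independent of the new $b$ and of the
later tables. It can be treated as part of the common random seed, so Theorem
\ref{thm:lower} applies to each period.

\section{Case Study}
\label{sec:6}

We finally apply the results to the rewards in (\ref{eqn:rewards}). Let
\[
E_d=\sum_{t=0}^{d-1}\frac1{t!}+\frac{1}{(d-1)(d-1)!}.
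\]

\begin{proposition}\label{prop:values}
Let $\Z\subset[0,1]$ contain a nonzero reading. For $w(z)=\max_sz_s$ we have
$\rho(w)=1-1/E_d$. For $w(z)=h(\sum_sz_s)$ as in (\ref{eqn:rewards}) we have
$\rho(w)\ge1-1/e$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:values}.
\end{IEEEproof}

The constants are not new. The first is Gairing's \cite{Gairing} for binary
readings, and the second is familiar from submodular maximization
\cite{CCPV,FW}. What Theorem \ref{thm:equiv} adds is that the first constant,
which equals $2/3$ for $d=2$ and $7/11$ for $d=3$, is the exact limit of all
fast learning algorithms for the maximum objective.

Table \ref{tab:1} shows the obstruction for two cameras and binary readings.
The scene is in one of six equally likely states. The first three rows contain
the same vectors with the same frequencies, so the data do not change when one
camera alone finds its hidden action. The polygon is detected in four of the
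six states in each of those rows, and in all six states in the last row.

\begin{table}[t]
\centering
\caption{Reading vectors of two cameras in six equally likely states}
\label{tab:1}
\begin{tabular}{l|cccccc|c}
\hline
State&1&2&3&4&5&6&Mean reward\\ \hline
Neither camera hits&00&00&10&01&11&11&$2/3$\\
Only camera 1 hits&10&00&00&11&11&01&$2/3$\\
Only camera 2 hits&00&01&11&00&10&11&$2/3$\\
Both cameras hit&10&01&01&10&10&01&$1$\\ \hline
\end{tabular}
\end{table}

The limit $2/3$ is caused by restriction (iii), and not by locality or
computation alone. This follows by combining the relaxation of \cite{AS} with
Lemma \ref{lem:hedge}.

\begin{proposition}\label{prop:full}
Let $\Z=\{0,1\}$ and $w(z)=\max_sz_s$, let moves be free, and let Assumption
\ref{ass:env} hold. Suppose that after acting each sensor observes its entire
tables of that round. Then, for $f=(1-(1-1/d)^d)w$, a distributed algorithm has
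expected average shortfall at most $nL\sqrt{2\ln q/T}$ over $T$ rounds. For
$d=2$ the fraction is $3/4$.
\end{proposition}
\begin{IEEEproof}
Each sensor independently plays from its exponential weights $p_i^k$. After the
round, it reports $\mu_{j,s}=\langle p_i^k,e^k_{j,s}\rangle$ for its polygons.
With $\mu_j=\sum_s\mu_{j,s}$, it uses the gain
\[
g_i^k(a_i)=\sum_{(j,s):\,i(j,s)=i}{\bf 1}\{\mu_j<1\}\,e^k_{j,s}(a_i)\in[0,L].
\]
Treating the cases $\mu_j<1$ and $\mu_j\ge1$ separately gives
\[
W^k(b)-\sum_j\min\{1,\mu_j\}
\le\sum_i\big[g_i^k(b_i)-\langle p_i^k,g_i^k\rangle\big].
\]
The probability that $r_j$ is detected is
\[
1-\prod_s(1-\mu_{j,s})\ge1-(1-\mu_j/d)^d\ge\big(1-(1-1/d)^d\big)\min\{1,\mu_j\}.
\]
Lemma \ref{lem:hedge} with $B=L$ and $M=T$ completes the proof.
\end{IEEEproof}

The results are not confined to cameras. If a reading records whether a user
occupies a resource and $c$ is a congestion cost, then (\ref{eqn:cert}) for
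$(-c/\alpha,-c)$ reduces to the program for optimal local tolls in \cite{PCFM}.
For many users and the worst monomial latency of degree at most $1$, $2$ or $3$,
that paper reports the factors $2.012$, $5.101$ and $15.551$, against $2$, $5$
and $15$ for tolls computed from the whole instance. By Theorem
\ref{thm:equiv}, the optimal local factors are also the limits of fast learning
when the resources occupied by an action are random and are seen only on
execution.

\section{Conclusions}
\label{sec:7}

We have characterized the worst-case guarantees that a sensor network can learn
quickly in an unmodeled, fluctuating environment from the readings of executed
actions. They are exactly the guarantees that local utility design provides at
equilibrium, and a payoff-based algorithm attains them under motion
constraints. Any other guarantee requires a number of rounds that is at least
quadratic in the number of actions and, for distributed algorithms with
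sufficiently many actions, unbounded in the size of the network. It remains
open to determine the limit for a small fixed number of actions, for tables
restricted by a known optical model, and for centralized horizons between $q^2$
and $q^d$.

\appendices

\section{Proof of Lemma \ref{lem:quiet}}
\label{app:quiet}

For $\theta\in[0,1)$, let $Q_\theta$ be the stochastic matrix on
$\Z^d\times\Z^d$ that maps $(y,x)$ to $(y,z)$ as follows. Independently for
each $s$, it sets $z_s=y_s$ with probability $\theta$ and $z_s=x_s$ otherwise.
This matrix is continuous in $\theta$, and $Q_0$ is the identity. Since $\pi$
has positive entries, the row vector $\pi Q_\theta^{-1}$ exists and has positive
entries for all small $\theta$. Its entries sum to one because the rows of
$Q_\theta$ do. For large $q$, put $\theta=1/q$ and $\pi_q=\pi Q_\theta^{-1}$.

Draw $(y,x)$ from $\pi_q$ and generate $z$ as above. Then $(y,z)$ has law
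$\pi$, and $\Prob[z\ne x]\le d/q$. This proves (\ref{eqn:gapq}).

By balance, $(y_s,z_{-s})$ has law $\nu$. The coin used at position $s$ is
independent of $(y,x,z_{-s})$, so
\[
\nu={\rm law}(z)=\theta\,{\rm law}(y_s,z_{-s})+(1-\theta)\,{\rm law}(x_s,z_{-s}).
\]
Therefore $(x_s,z_{-s})$ also has law $\nu$.

Now fix $a$ and $b_s$, and let $b_{-s}$ be uniform. The sensors at the other
positions hit independently with probability $\theta$. By (\ref{eqn:tables}),
the reading vector is distributed as $(y_s,z_{-s})$ if $a_s=b_s$, and as
$(x_s,z_{-s})$ otherwise. In both cases its law is $\nu$, which is
(\ref{eqn:quiet}).

\section{Proof of Lemma \ref{lem:network}}
\label{app:network}

Divide the sensors into $d$ groups of size $n_d$. For each color, order each
group uniformly at random, with all orders independent. The $t$th polygon of
that color has the $t$th sensor of group $s$ at position $s$.

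Fix $v_i$ and explore the network from it in breadth-first order. At each
discovered sensor of depth at most $R$, take every polygon of that sensor that
is not yet exposed, and expose its other $d-1$ sensors one at a time. Stop with
failure if one of them has already been discovered. If no failure occurs, the
order of exposure shows that $v_i$ is $R$-regular.

The number of discovered sensors and the number of exposures are both at most
\[
\sum_{t=0}^{R+1}\big(K(d-1)\big)^t\le(Kd)^{R+1}=:S .
\]
Given the exploration so far, the next exposed sensor is uniform among the
members of its group that lie in no exposed polygon of the current color. There
are at least $n_d-S$ such members. The probability of failure is thus at most
$S^2/(n_d-S)\le\ve$. The expected number of sensors that are not $R$-regular is
at most $\ve dn_d$, so some outcome has no more than that number.

\section{Proof of Lemma \ref{lem:blind}}
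\label{app:blind}

Condition on all random seeds of the algorithm and on a sequence of distinct
colors for rounds $1,\dots,k-1$. The vector $b$ remains uniform. Let $\J$ be the
set of pairs $(j,t)$ such that $t<k$, polygon $r_j$ is active in round $t$, and
all sensors of $r_j$ are within distance $2(k-t)$ of $v_i$. Let $Y$ be the array
of the reading vectors $e^t_j(a(t))$ for $(j,t)\in\J$.

We first show that if $t\le k$ and a sensor $v$ is within distance $2(k-t)$ of
$v_i$, then the action of $v$ in round $t$ is a function of the entries of $Y$
from rounds before $t$. Messages travel one edge per round. That action is
therefore a function of the readings taken in rounds $t'<t$ by sensors $v'$
within distance $t-t'$ of $v$. The readings of such a sensor in round $t'$ are
zero, except on its one active polygon. Every sensor of that polygon is within
distance
\[
2(k-t)+(t-t')+1\le2(k-t')
\]
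of $v_i$, so the corresponding pair belongs to $\J$. This proves the claim. In
particular, $a_i(k)$ is a function of $Y$.

Fix a possible value $\zeta=(\zeta_{j,t})$ of $Y$. By the claim, the entries of
$\zeta$ from rounds before $t$ determine the actions $a_{j,t}(\zeta)\in[q]^d$ of
the sensors of $r_j$ in round $t$, without reference to $b$. Given $b$, the
tables of the active polygons are independent of each other and of the past.
Hence
\begin{equation}
\Prob[Y=\zeta\,|\,b]=\prod_{(j,t)\in\J}
P\big(\zeta_{j,t}\,\big|\,a_{j,t}(\zeta),\,(b_{i(j,s)})_{s=1}^d\big).
\label{eqn:product}
\end{equation}

Since the colors are distinct, each polygon occurs at most once in this
product. All of these polygons appear in the order given by the $R$-regularity
of $v_i$. The last of them has $d-1$ sensors that differ from $v_i$ and whose
hidden actions occur in no other factor. By (\ref{eqn:quiet}), averaging over
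those hidden actions replaces that factor by $\nu(\zeta_{j,t})$, which does not
depend on $b$. Repeating this step in reverse order gives
\[
\Prob[Y=\zeta\,|\,b_i]=\prod_{(j,t)\in\J}\nu(\zeta_{j,t}).
\]
Thus $Y$ is independent of $b_i$, and so is $a_i(k)$. Since $b_i$ is uniform,
$\Prob[a_i(k)=b_i]=1/q$.

\section{Proof of Proposition \ref{prop:values}}
\label{app:values}

We begin with the maximum and $\Z=\{0,1\}$. Let $\beta=1/E_d\le1/2$, and let
$|z|$ be the number of ones in $z$. Define
\[
\varphi(d)=\frac{\beta}{d-1},\qquad
\varphi(t)=\frac{\varphi(t+1)+\beta}{t}\quad(t=d-1,\dots,1),
\]
and $\varphi(0)=\varphi(d+1)=0$. Unrolling the recursion gives
$\varphi(1)=\beta(E_d-1)=1-\beta$, and downward induction gives
$(t-1)\varphi(t)\le\beta$.

Put $u_s(z)=z_s\varphi(|z|)$. Suppose that $|z|=t$ and that $y$ is obtained from
$z$ by adding $t_+$ ones and removing $t_-$ ones. The left side of
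(\ref{eqn:cert}) equals $t_+\varphi(t+1)-t_-\varphi(t)$, and there are four
cases.
\begin{itemize}
\item If $t=0$, it is at least $(1-\beta)w(y)$.
\item If $t\ge1$ and $t_+\ge1$, it is at least
$\varphi(t+1)-t\varphi(t)=-\beta$.
\item If $t\ge1$, $t_+=0$ and $y\ne0$, it is at least
$-(t-1)\varphi(t)\ge-\beta$.
\item If $t\ge1$ and $y=0$, it equals
$-t\varphi(t)\ge-\max\{1-\beta,2\beta\}\ge-1$.
\end{itemize}
Hence $u$ is a certificate for $f=(1-\beta)w$.

For the reverse inequality, let $|z|=t$ with probability $p_t$, where
$p_t=\beta/t!$ for $t<d$ and $p_d=p_{d-1}/(d-1)$, and let the support of $z$ be
uniform given its size. Let $y$ have a single one. Its position is uniform
outside the support of $z$ if $t<d$, and uniform among all positions if $t=d$.
Consider $\zeta$ with $\zeta_s=0$ and $|\zeta|=t$. The events
$\{z=\zeta,\ y_s=1\}$ and $\{z=(1,\zeta_{-s}),\ y_s=0\}$ both have probability
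$p_t/\big((d-t)\binom dt\big)$, so the law is balanced. It has $\E w(y)=1$ and
$\E w(z)=1-\beta$. Lemma \ref{lem:alt} gives $\rho(w)\le1-\beta$.

For general $\Z$, multiplying this law by a nonzero reading gives the same upper
bound. For the lower bound, apply the binary certificate to the vectors
$({\bf 1}\{z_s>\lambda\})_s$ and $({\bf 1}\{y_s>\lambda\})_s$, and integrate
(\ref{eqn:cert}) over $\lambda\in[0,1]$.

Finally, let $w(z)=h(\sum_sz_s)$ and let $(y,z)$ have any balanced law. We use
the differential inequality of the continuous greedy method \cite{CCPV}. Obtain
$z^\lambda$ from $z$ by keeping each entry independently with probability
$\lambda$ and setting it to zero otherwise. Put $\psi(\lambda)=\E w(z^\lambda)$
and $X=\sum_sz_s^\lambda$. By balance, and then by concavity and monotonicity
of $h$,
\begin{align*}
\psi'(\lambda)
&=\sum_s\E\big[w(z_s,z^\lambda_{-s})-w(0,z^\lambda_{-s})\big]
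=\sum_s\E\big[w(y_s,z^\lambda_{-s})-w(0,z^\lambda_{-s})\big]\\
&\ge\sum_s\E\big[h(X+y_s)-h(X)\big]
\ge\E\Big[h\Big(X+\sum_sy_s\Big)-h(X)\Big]
\ge\E w(y)-\psi(\lambda).
\end{align*}
Since $\psi(0)=0$, it follows that $\E w(z)=\psi(1)\ge(1-1/e)\,\E w(y)$. Lemma
\ref{lem:alt} gives $\rho(w)\ge1-1/e$.

\end{document}
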